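# An Exact Boundary for False Limiting Points of Hybrid Denoising-screening under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Hybrid denoising-screening alternates between retaining the observations with the smallest residuals and fitting $K$ features to them. We ask when it can stop at a wrong feature set although it has retained no noisy observation. We assume Gaussian covariates and errors and an exactly solved screening step. Let $\alpha$ be the retained fraction of the $n$ clean observations, $\tau$ the variance of a standard normal restricted to its central mass $\alpha$, and $m$ the number of relevant features among $p$. At the population level, such false limiting points are absent for all designs with sparse condition number at most $\kappa$ if and only if
$$\kappa(1-2\tau)\le\big(1-\tau+\tau\sqrt{K/m}\big)^2 .$$
Thus no design has one when $\alpha\ge\alpha^*\approx0.8385$, while for smaller $\alpha$ no choice of $K$ protects against all designs. When $K\log p=o(n)$, the algorithm on clean data converges from every start strictly inside this boundary. Outside it, for fixed $m$ and $K$, it can be trapped. For independent features, under further growth conditions, excluding all false limiting points requires a signal exactly $1/\tau$ times what the global minimizer needs. Inflating the residuals in the screening step removes both obstructions.

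*Key words and phrases:* Alternating optimization, best subset selection, least trimmed squares, phase transition, sure screening property.

## 1. Introduction

Feature screening aims to discard most covariates while keeping every relevant one (Fan and Lv, 2008). For contaminated data, Wang, Lai, Xu and Li (in press), henceforth WLXL, proposed hybrid denoising-screening (HDS). It minimizes a least squares loss over $L$ observations and $K$ features by alternating between the two choices. WLXL prove convergence from a start near the truth when $K/m$ is sufficiently large. Assuming that the strips of retained observations contain no noise, they also show that the truth has the smallest loss among the population limiting points. This leaves open whether any other limiting point exists.

The question is particular to having two constraints. In a Gaussian population, exact sparse fitting without trimming has only the true limiting point, and so does trimming without a sparsity constraint. Together they behave differently. The retained observations are chosen to agree with the current fit, so they favor the features already in it.

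Each ingredient has been studied. The denoising step is the concentration step for least trimmed squares (Rousseeuw and Van Driessen, 2006), whose local contraction in fixed dimension was analyzed by Johansen and Nielsen (2013). Bhatia et al. (2015) and Shen and Sanghavi (2019) gave sufficient conditions for such alternations to converge. Thompson (2022) and Insolia et al. (2022) studied the global optimum under both constraints. For untrimmed iterative hard thresholding (IHT), $K$ of order $\kappa^2m$ is sufficient (Jain et al., 2014) and necessary in the worst case (Liu and Barber, 2020). Other algorithms need only order $\kappa m$ (Axiotis and Sviridenko, 2021). Lederman et al. (2026) found a related self-confirmation in Lloyd's algorithm. To our knowledge, no necessary and sufficient condition is available when trimming and sparsity act together.

We give one for Gaussian designs, valid for every finite $m$, $K$ and $\kappa$, and we find the largest possible error of a false limiting point. We then carry the boundary over to finite samples and modify the update so that it disappears. Section 2 sets up the problem, Section 3 states the results, Section 4 evaluates the formulas, and Section 5 concludes. All proofs are in the Supplementary Material below.

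## 2. Methodology

### 2.1 Model and Problem Setup

The $n$ clean observations are independent copies of
$$y=x^{\mathrm T}\beta^*+\sigma\varepsilon,\qquad x\sim N(0,\Sigma),\quad \varepsilon\sim N(0,1),\tag{2.1}$$
where $x$ and $\varepsilon$ are independent, $\sigma>0$, and $\Sigma$ is positive definite. The support $\mathcal M$ of $\beta^*$ has size $m$, with $1\le m\le K$ and $K+m\le p$. Write $\langle d,d'\rangle=d^{\mathrm T}\Sigma d'$ and $\|d\|^2=\langle d,d\rangle$. The Euclidean norm is $\|\cdot\|_2$. The *sparse condition number* of $\Sigma$ is the largest condition number of a principal submatrix of order $K+m$.

HDS retains $L=\lceil\alpha n\rceil$ observations, where $0<\alpha<1$. With $Z$ standard normal and $\phi$ its density, define $\nu$ by $\Pr(|Z|\le\nu)=\alpha$ and put
$$\tau=E(Z^2\mid |Z|\le\nu)=1-2\nu\phi(\nu)/\alpha .$$
As $\alpha$ increases from 0 to 1, so does $\tau$. Let $\alpha^*\approx0.8385$ be the value at which $\tau=1/2$.

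### 2.2 Limiting Points

Let $r_i(\beta)=y_i-x_i^{\mathrm T}\beta$. A *retained set* of $\beta$ is any set $H$ of $L$ observations with the smallest $|r_i(\beta)|$. The trimmed loss is $\mathcal L(\beta)=L^{-1}\sum_{i\in H}r_i(\beta)^2$. For $c\ge1$, consider the update
$$\beta^+\in\operatorname*{argmin}_{\|\gamma\|_0\le K}\ \sum_{i\in H}\{c\,r_i(\beta)-x_i^{\mathrm T}(\gamma-\beta)\}^2 .\tag{2.2}$$
HDS with the exact screening step, equation (2.6) of WLXL, is the case $c=1$. Ties may be resolved arbitrarily.

A *limiting point* is a $K$-sparse vector that is one of its own updates with $c=1$. Every run reaches one in finitely many steps, because until then the loss decreases strictly and no retained set can recur.

At the population level, let $G(\gamma\mid\beta)$ be the mean of $(y-x^{\mathrm T}\gamma)^2$ given that $|y-x^{\mathrm T}\beta|$ is below its $\alpha$-quantile. Define
$$\Theta=\Big\{\beta:\ \beta\in\operatorname*{argmin}_{\|\gamma\|_0\le K}G(\gamma\mid\beta)\Big\}.$$
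This set contains $\beta^*$, and we call its other elements *false*.

**Remark 1.** We state all results for clean data. A run on contaminated data that retains only clean observations is also a run on the clean data. Our positive results therefore cover every such run and every such limiting point. Conversely, a limiting point survives the addition of noisy observations outside its strip. Under the noise-free strip assumption in Theorem 3 of WLXL, their set $\Theta_\rho$ is contained in $\Theta$, with $\alpha$ equal to $\rho$ divided by the clean proportion.

### 2.3 A Doubling Update

Fix an integer $k\ge0$ with $2^k\ge2/(3\tau)$. The *doubling update* computes (2.2) for $c=1,2,4,\dots,2^k$ and keeps the candidate with the smallest $\mathcal L$. Since $c=1$ is included, the loss never increases. Only a lower bound on $\alpha$ is needed to choose $k$. The idea of an over-relaxed step checked against the objective appears in Salakhutdinov and Roweis (2003).

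## 3. Theoretical Properties

We begin with the population problem. For $\kappa\ge1$, let $w$ be the unique root in $[0,1)$ of
$$\big(1+w\sqrt{K/m}\big)^2=\kappa(1-w^2).\tag{3.1}$$
If $\tau\ge(1-\tau)w$, put $R^*=0$. Otherwise let $R^*$ be the positive root of
$$\tau^2(1+R)\big[1+\{\tau+(1-\tau)w^2\}R\big]=(1-\tau)^2w^2.\tag{3.2}$$

**Theorem 1.** *Let $\Sigma$ range over matrices with sparse condition number at most $\kappa$, let $\beta^*$ range over vectors with $m$ nonzero entries, and let $\beta$ range over $\Theta$. Then the set of values of $\|\beta-\beta^*\|^2/\sigma^2$ is exactly $[0,R^*]$. Every false limiting point omits a relevant feature, and each value in $(0,R^*]$ is attained by one that omits all of them. In particular, $\Theta=\{\beta^*\}$ throughout this class if and only if*
$$\kappa(1-2\tau)\le\big(1-\tau+\tau\sqrt{K/m}\big)^2.\tag{3.3}$$

Since $w\uparrow1$ as $\kappa\to\infty$, we obtain a statement free of design conditions.

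**Corollary 1.** *For every $K\ge m$, the supremum of $\|\beta-\beta^*\|$ over all $\Sigma$, $\beta^*$ and $\beta\in\Theta$ is $\sigma\sqrt{\max(1/\tau-2,\,0)}$. Hence no Gaussian design has a false limiting point if and only if $\alpha\ge\alpha^*$.*

The sufficiency of $\tau>1/2$ reflects the familiar factor of two lost in projecting onto a nonconvex set (Oymak et al., 2018). Theorem 1 shows that this loss really occurs, however large $K$ is. Below $\alpha^*$, the screening size required for large $\kappa$ is asymptotic to $\kappa m(1-2\tau)/\tau^2$.

In practice WLXL replace the exact screening step by IHT. At the population level, one IHT step keeps the $K$ largest entries in absolute value of $\beta-(\eta/2)\nabla_\gamma G(\gamma\mid\beta)|_{\gamma=\beta}$, where $\eta>0$ is the step size.

**Theorem 2.** *Consider all $\Sigma$ whose principal submatrices of order $K+m$ have eigenvalues in $[1/\kappa,1]$, and all $\beta^*$ with $m$ nonzero entries. The population IHT step has no fixed point other than $\beta^*$ throughout this class if and only if*
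$$2\eta\tau\sqrt{K/m}>\kappa-1 .$$
*Otherwise there are fixed points that omit every relevant feature, at arbitrarily large signal strength.*

Thus IHT can fail at every trimming level, and trimming multiplies the required $K/m$ by $\tau^{-2}$.

We now turn to finite samples. Put $\epsilon_n=\sqrt{K\log p/n}$ and $\ell_n=\sigma\sqrt{2\log p/(L\tau)}$. We use two conditions.

**C1** The fraction $\alpha$ is fixed, $p\ge n$, and $\epsilon_n\to0$.

**C2** We have $\Sigma=I$, $K>m$, $\log p/\log n\to\infty$ and $K^3\log p=o(n)$. In addition, $\min_{j\in\mathcal M}|\beta_j^*|/\ell_n\to b\in(0,\infty)$.

**Theorem 3.** *Assume C1.*

*(i) Suppose that the sparse condition number is at most $\kappa$ and that $\tau-(1-\tau)w\ge\delta_0$ for a fixed $\delta_0>0$. If $\alpha>\alpha^*$, one may instead take $w=1$ and allow any $\Sigma$. There are $C$ and $\varrho<1$, depending only on $\alpha$ and $\delta_0$, such that with probability tending to one, every run of HDS from every $K$-sparse start satisfies*
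$$\|\beta^{(t)}-\beta^*\|\le C\varrho^t\|\beta^{(0)}-\beta^*\|+C\sigma\epsilon_n\quad\text{for all }t .$$

*(ii) Fix $m$, $K$ and $\kappa$ violating (3.3), and fix $0<R<R^*$. There are $\Sigma$ with condition number $\kappa$, a vector $\beta^*$, and a vector $\beta^\circ$ supported on a set $B$ of $K$ irrelevant features, with $\|\beta^\circ-\beta^*\|^2=\sigma^2R$, such that the following holds for some fixed $\delta>0$. With probability tending to one, every run whose start is supported on $B$ and lies within $\delta\sigma$ of $\beta^\circ$ stays supported on $B$ forever.*

In case (i), every limiting point is within $C\sigma\epsilon_n$ of $\beta^*$. All of them therefore retain $\mathcal M$ once $\lambda_-^{1/2}\min_{j\in\mathcal M}|\beta_j^*|>C\sigma\epsilon_n$, where $\lambda_-$ is the smallest eigenvalue among principal submatrices of order $K+m$. The doubling update gives this guarantee on both sides of the boundary.

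**Theorem 4.** *Assume C1, with any $\Sigma$ and any $K\ge m$. With probability tending to one, every run of the doubling update from every $K$-sparse start satisfies*
$$\|\beta^{(t)}-\beta^*\|\le(3/4)^t\|\beta^{(0)}-\beta^*\|+C\sigma\epsilon_n\quad\text{for all }t,$$
*where $C$ depends only on $\alpha$.*

For independent features, (3.3) always holds. Trimming still protects wrong features at the scale of the sampling error, and the next theorem gives the sharp constant.

**Theorem 5.** *Under C1 and C2, each of the following holds with probability tending to one.*

*(i) Every global minimizer of $\mathcal L$ over $K$-sparse vectors retains $\mathcal M$ if $b>1$, and none does if $b<1$.*

*(ii) If $b>1/\tau$, every limiting point retains $\mathcal M$.*

*(iii) If $b<1/\tau$, some limiting point omits a relevant feature. If $1<b<1/\tau$, there are at least $p^{(K-m+1)(1-\tau^2b^2-\delta)}$ such points, for any fixed $\delta>0$.*

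*(iv) If $b>1$, one update (2.2) with $c=1/\tau$, applied to any limiting point, retains $\mathcal M$.*

The efficiency lost by trimming is already included in $\ell_n$. The further factor $1/\tau$ is caused by the alternation alone, and one inflated step recovers it.

## 4. Numerical Values

Table 1 evaluates the formulas above. It involves no simulation.

**Table 1.** Consequences of retaining a fraction $\alpha$ of the clean observations.

| $\alpha$ | 0.95 | 0.90 | 0.85 | 0.80 | 0.75 | 0.50 |
|---|---|---|---|---|---|---|
| $\tau$ | 0.759 | 0.623 | 0.521 | 0.438 | 0.369 | 0.143 |
| Worst error divided by $\sigma$ (Corollary 1) | 0 | 0 | 0 | 0.53 | 0.84 | 2.24 |
| Critical $K/m$, exact step, $\kappa=10$ | 1 | 1 | 1 | 1.60 | 7.22 | 162 |
| Critical $K/m$, IHT, $\kappa=10$, $\eta=1$ | 35 | 52 | 75 | 106 | 149 | 995 |
| Signal factor $1/\tau$ (Theorem 5) | 1.32 | 1.61 | 1.92 | 2.28 | 2.71 | 7.01 |

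WLXL suggest taking $K$ between $2m$ and $4m$. With $K=4m$, condition (3.3) allows $\kappa$ up to about 7.1 when $\alpha=0.75$, and up to about 1.8 when $\alpha=0.5$. In these two cases the doubling update needs two and four fits per iteration, respectively.

## 5. Concluding Remarks

For Gaussian designs, the single number $\tau$ determines how far trimming can mislead sparse fitting. WLXL suggest detecting bad limiting points by checking whether the retained residuals are truncated normal. Under (2.1), the population residual is normal at every $\beta$, so this shape cannot separate false limiting points from the true one.

Our results have three limits. They do not cover noisy observations that enter the retained set. Except for Theorem 2, they require an exact best subset step, which is computationally hard in general. Finally, the negative results show that traps exist, and not that a particular initialization reaches them. For example, the exact population iteration started at zero never leaves $\mathcal M$.

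## Supplementary Material

By rescaling, we take $\sigma=1$. For a given $\beta$, write $\Delta=\beta^*-\beta$ and $R=\|\Delta\|^2$. Let $\mathbb R^s$ denote the vectors supported on $s$.

### S1. The Population Loss and an Exchange Lemma

The residual $r=y-x^{\mathrm T}\beta$ is $N(0,1+R)$. For $d=\gamma-\beta$, the variable $x^{\mathrm T}d$ is the sum of $r\langle d,\Delta\rangle/(1+R)$ and an independent centered normal variable. Conditioning on the strip multiplies the variance of $r$ by $\tau$. Hence
$$\Gamma_\beta(\gamma):=G(\gamma\mid\beta)-G(\beta\mid\beta)=d^{\mathrm T}\Sigma_\beta d-2\tau\langle d,\Delta\rangle,\qquad \Sigma_\beta=\Sigma-\frac{1-\tau}{1+R}\Sigma\Delta\Delta^{\mathrm T}\Sigma .\tag{S.1}$$
Put
$$\lambda=\frac{1+\tau R}{1+R}\in(\tau,1],\qquad \mu=1-\frac\tau\lambda=\frac{1-\tau}{1+\tau R},\qquad z=\beta^*-\mu\Delta .$$
Then $\Sigma_\beta\Delta=\lambda\Sigma\Delta$ and $\lambda\Sigma\preceq\Sigma_\beta\preceq\Sigma$. Completing the square gives
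$$\Gamma_\beta(\gamma)=(\gamma-z)^{\mathrm T}\Sigma_\beta(\gamma-z)-\tau^2R/\lambda .\tag{S.2}$$
If $\Delta\in\mathbb R^U$ and $\Omega=(\Sigma_{UU})^{-1}$, the Sherman–Morrison formula gives
$$\{(\Sigma_\beta)_{UU}\}^{-1}=\Omega+\mu\Delta_U\Delta_U^{\mathrm T}.\tag{S.3}$$
We also use the Schur complement identity, valid for positive definite $S$ and any vector $z$:
$$\min_{\gamma_D=0}(\gamma-z)^{\mathrm T}S(\gamma-z)=z_D^{\mathrm T}\{(S^{-1})_{DD}\}^{-1}z_D.\tag{S.4}$$

Let $f=m/K$. We claim that
$$w^2=\max\Big\{\frac{PQ}{(1+P)(1+Q)}:\ P,Q\ge0,\ P+Q/f\le\kappa-1\Big\}.\tag{S.5}$$
This is trivial for $\kappa=1$. Otherwise put $k=\kappa-1$. The maximum lies on $P+Q/f=k$, where the Cauchy–Schwarz inequality gives
$$\frac{(1+P)(1+Q)}{PQ}=1+\frac1{fk}\Big(\frac{\kappa}{Q/f}+\frac{1+fk}{P}\Big)\ge1+\frac{(\sqrt\kappa+\sqrt{1+fk})^2}{fk^2}=\frac{\{1+\sqrt{\kappa(1+fk)}\}^2}{fk^2}.$$
Equality is attainable. The number $k\sqrt f/\{1+\sqrt{\kappa(1+fk)}\}$ is the positive root of the quadratic equation (3.1), which proves (S.5).

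The next lemma is the main step. For $K=m$ it reduces to Wielandt's inequality, with $w=(\kappa-1)/(\kappa+1)$.

**Lemma 1.** *Let $|s|=K$, $A=\mathcal M\setminus s\ne\emptyset$, $B=s\setminus\mathcal M$ and $U=s\cup\mathcal M$. Suppose that $\Omega=(\Sigma_{UU})^{-1}$ has condition number at most $\kappa$, and that $\Delta\in\mathbb R^U$ is $\Sigma$-orthogonal to $\mathbb R^s$. Then some $D\subset B$ with $|D|=|A|$ satisfies*
$$\Delta_D^{\mathrm T}(\Omega_{DD})^{-1}\Delta_D\le w^2\|\Delta\|^2 .$$

*Proof.* Work in $\mathbb R^U$, and rescale $\Sigma$ so that $I\preceq\Omega\preceq\kappa I$. Since $|B|=K-m+|A|$, we have $|A|/|B|\le f$. By orthogonality, $h=\Sigma_{UU}\Delta$ is supported on $A$. Put $N=\Omega-I\succeq0$. If $Nh=0$, then $\Delta=h$ vanishes on $B$ and the claim is trivial.

Otherwise let $u=Nh/(h^{\mathrm T}Nh)^{1/2}$. By Cauchy–Schwarz, $uu^{\mathrm T}\preceq N$, so $\|u\|_2^2\le\kappa-1$. Moreover $\Delta=h+(u^{\mathrm T}h)u$. With $P=\|u_A\|_2^2>0$,
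$$\|\Delta\|^2=\|h\|_2^2+(u^{\mathrm T}h)^2\ge(u^{\mathrm T}h)^2(1+P)/P .$$
Let $D$ index the $|A|$ smallest values of $|u_j|$ in $B$, and put $Q=\|u_D\|_2^2$. Then $Q\le f\|u_B\|_2^2$, so $P+Q/f\le\kappa-1$. Since $\Delta_D=(u^{\mathrm T}h)u_D$ and $\Omega_{DD}\succeq I+u_Du_D^{\mathrm T}$,
$$\Delta_D^{\mathrm T}(\Omega_{DD})^{-1}\Delta_D\le(u^{\mathrm T}h)^2\,Q/(1+Q).$$
Divide the two displays and apply (S.5). ∎

### S2. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** For $R>0$, define the increasing function
$$\Psi(\omega)=\frac{\mu^2\omega R}{1+\mu\omega R}.$$
Substituting $\mu$ and $\lambda$ shows that $\Psi(w^2)\ge\tau^2R/\lambda$ is equivalent to (3.2) with "$\le$" in place of "$=$". Hence
$$\Psi(w^2)\ge\tau^2R/\lambda\iff R\le R^*,\tag{S.6}$$
and the inequality on the left is strict when $R<R^*$.

*Upper bound.* Let $\beta\in\Theta$ be false, and choose $s$ of size $K$ containing its support. Since $\beta$ minimizes $\Gamma_\beta$ over $\mathbb R^s$, (S.1) shows that $\Delta$ is $\Sigma$-orthogonal to $\mathbb R^s$. If $\mathcal M\subset s$, this forces $\Delta=0$. So $\beta$ omits a relevant feature, and Lemma 1 applies.

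Take $D$ from that lemma and write $\Delta_D^{\mathrm T}(\Omega_{DD})^{-1}\Delta_D=\omega R$, where $\omega\le w^2$. Note that $|U\setminus D|=K$ and $z_D=-\mu\Delta_D$. By (S.2)–(S.4) and Sherman–Morrison,
$$0\le\min_{\gamma\in\mathbb R^{U\setminus D}}\Gamma_\beta(\gamma)=\Psi(\omega)-\tau^2R/\lambda .\tag{S.7}$$
Therefore $R\le R^*$ by (S.6).

*Construction.* Let $0<R\le R^*$, and let $(P,Q)$ attain (S.5). Take disjoint sets $A=\mathcal M$ and $B$ of sizes $m$ and $K$, and put $U=A\cup B$. Let $u_j=\sqrt{P/m}$ on $A$, $u_j=\sqrt{Q/m}$ on $B$, and $u_j=0$ elsewhere. Regarding $u_A$ and $u_B$ as vectors in $\mathbb R^p$, set
$$\Sigma=(I+uu^{\mathrm T})^{-1},\qquad\beta^*=t(1+P)u_A,\qquad\beta=-tPu_B,\qquad t^2=\frac{R}{P(1+P)}.\tag{S.8}$$
The condition number of $\Sigma$ is $1+P+Q/f=\kappa$. Also $\Sigma\Delta=tu_A$ and $\|\Delta\|^2=R$. The matrix $\Sigma_\beta$ is block diagonal with respect to $U$ and its complement, and $z\in\mathbb R^U$.

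Let $D\subset U$ consist of $i$ elements of $B$ and $m-i$ elements of $A$. Let $T(i)$ be the minimum of $(\gamma-z)^{\mathrm T}\Sigma_\beta(\gamma-z)$ subject to $\gamma_D=0$. By (S.3), (S.4) and the ridge regression identity,
$$T(i)=\min_{a\in\mathbb R^2}\Big\{\|a\|_2^2+\sum_{j\in D}\big(z_j-a_1u_j-a_2\sqrt\mu\,\Delta_j\big)^2\Big\}.$$
The summands are constant on $A$ and constant on $B$. Thus $T$ is a minimum of affine functions of $i$, and is concave.

At $i=0$, the minimum is attained at $\gamma=\beta$, because $\Sigma\Delta$ is supported on $A$. Hence $T(0)=\tau^2R/\lambda$. At $i=m$, the ratio $\omega$ equals $PQ/\{(1+P)(1+Q)\}=w^2$, so $T(m)=\Psi(w^2)\ge T(0)$ by (S.6).

Any $K$-sparse $\gamma\notin\mathbb R^B$ vanishes on at least $m$ coordinates of $U$, at least one of which is in $B$. It therefore vanishes on some such $D$ with $i\ge1$. Concavity gives
$$\Gamma_\beta(\gamma)\ge T(i)-T(0)\ge\{T(m)-T(0)\}/m\ge0.\tag{S.9}$$
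Since $\Gamma_\beta\ge0$ on $\mathbb R^B$ as well, $\beta\in\Theta$.

Finally, $R^*=0$ exactly when $\tau/(1-\tau)\ge w$. The left side of (3.1) increases in $w\ge0$ and the right side decreases. Evaluating both at $\tau/(1-\tau)$ turns this condition into (3.3). ∎

**Proof of Theorem 2.** By (S.1), the step thresholds $\beta+\eta\tau\Sigma\Delta$. So $\beta$ is a fixed point exactly when some $s$ of size $K$ contains its support and
$$(\Sigma\Delta)_s=0,\qquad\eta\tau\|\Sigma\Delta\|_\infty\le\min_{j\in s}|\beta_j| .$$
Suppose that $\beta\neq\beta^*$, and use the notation of Lemma 1. Then $h\ne0$ and $\beta_B=-\Omega_{BA}h_A$. The matrix $\Omega_{BA}$ is an off-diagonal block of $\Omega-(\kappa+1)I/2$, so its operator norm is at most $(\kappa-1)/2$. Hence
$$\frac{\eta\tau\|h\|_2}{\sqrt{|A|}}\le\frac{\|\beta_B\|_2}{\sqrt{|B|}}\le\frac{(\kappa-1)\|h\|_2}{2\sqrt{|B|}},$$
which gives $2\eta\tau\sqrt{K/m}\le\kappa-1$.

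Conversely, use (S.8) with $P=Q/f=(\kappa-1)/2$ and any $t>0$. Then $\min_{j\in B}|\beta_j|/\|\Sigma\Delta\|_\infty=\sqrt{PQ}=(\kappa-1)\sqrt f/2$. So $\beta$ is a fixed point whenever the displayed condition of the theorem fails. ∎

### S3. Uniform Approximation

For a retained set $H$ of $\beta$, put
$$\hat\Sigma=L^{-1}\sum_{i\in H}x_ix_i^{\mathrm T},\qquad g=L^{-1}\sum_{i\in H}x_ir_i(\beta).$$
The update (2.2) minimizes $d^{\mathrm T}\hat\Sigma d-2c\,g^{\mathrm T}d$ over $d=\gamma-\beta$. Let $\psi_t(v)=v1\{|v|\le t\}$ and
$$\zeta=\beta^*+(n\alpha\tau)^{-1}\sum_{i=1}^nx_i\psi_\nu(\varepsilon_i).$$

**Lemma 2.** *Assume C1. With probability tending to one, the following hold for all $2K$-sparse $\beta,d,d'$ and all retained sets of $\beta$.*

*(a) With $C$ depending only on $\alpha$,*
$$|d^{\mathrm T}(\hat\Sigma-\Sigma_\beta)d'|\le C\epsilon_n\|d\|\|d'\|,\qquad|d^{\mathrm T}(g-\tau\Sigma\Delta)|\le C\epsilon_n(1+\|\Delta\|)\|d\|.$$

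*(b) If $\Sigma=I$ and $\|\Delta\|\le C_0\epsilon_n$ for a fixed $C_0$, then $\|g-\tau(\zeta-\beta)\|_\infty\le C\epsilon_n^{3/2}$, where $C$ may also depend on $C_0$.*

*Proof.* For each $U\supset\mathcal M$ with $|U|\le7K$, the vectors $\xi_i=(\Sigma_{UU}^{-1/2}x_{i,U},\varepsilon_i)$ are standard normal. For $\beta\in\mathbb R^U$ we have $r_i(\beta)=\sqrt{1+R}\,q^{\mathrm T}\xi_i$, where $q=(\Sigma_{UU}^{1/2}\Delta_U,1)/\sqrt{1+R}$ is a unit vector.

Take $n^{-3}$-nets for unit vectors $q$ and for thresholds $t\in[0,2\nu]$. Over all $U$, they contain at most $\exp(CK\log p)$ points $(q,t)$. Standard Gaussian, Chernoff and Bernstein bounds (Vershynin, 2018), with a union bound, give the following events with probability tending to one.

1. All $\|\xi_i\|_2$ are at most $\sqrt n$.
2. At each net point, at most $C_1K\log p$ indices satisfy $\big||q^{\mathrm T}\xi_i|-t\big|\le1/n$. Each index does so with probability at most $2/n$.
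3. Every index set $J$ with $|J|\le C_1K\log p$ has $\|\sum_{i\in J}\xi_i\xi_i^{\mathrm T}\|_{\rm op}\le Cn\epsilon_n^2\log(1/\epsilon_n)$. Here the number of sets $J$ is at most $\exp\{Cn\epsilon_n^2\log(1/\epsilon_n)\}$.
4. At each net point, the averages of $1\{|q^{\mathrm T}\xi_i|\le t\}$ and of $\xi_i\xi_i^{\mathrm T}1\{|q^{\mathrm T}\xi_i|\le t\}$ are within $C\epsilon_n$ of their means, the latter in operator norm.

The means in event 4 are $F(t)$ and $F(t)(I-qq^{\mathrm T})+V(t)qq^{\mathrm T}$, where $F(t)=\Pr(|Z|\le t)$ and $V(t)=E\psi_t(Z)^2$. Note that $F(\nu)=\alpha$ and $V(\nu)=\alpha\tau$.

Now take an arbitrary $(q,t)$ and any index set between $\{i:|q^{\mathrm T}\xi_i|<t\}$ and $\{i:|q^{\mathrm T}\xi_i|\le t\}$. By event 1, it differs from the set at the nearest net point only at indices counted in event 2. Events 2 and 4 then show that the $L$th smallest $|q^{\mathrm T}\xi_i|$ is $\nu+O(\epsilon_n)$. Events 3 and 4 give
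$$\Big\|L^{-1}\sum_{i\in H}\xi_i\xi_i^{\mathrm T}-\{I-(1-\tau)qq^{\mathrm T}\}\Big\|_{\rm op}\le C\epsilon_n .$$
Evaluating this bilinear form at the vectors representing $x^{\mathrm T}d$, $x^{\mathrm T}d'$ and $r$ proves (a).

For (b), fix $j$ and include it in $U$. The relevant net points have $t=\nu+O(\epsilon_n)$ and $q=(q_x,1+O(\epsilon_n))$ with $\|q_x\|_2=O(\epsilon_n)$. By events 1–3 and Cauchy–Schwarz, passing to the nearest net point changes $L^{-1}\sum_{i\in H}x_{ij}q^{\mathrm T}\xi_i$ by $O\{\epsilon_n^2\sqrt{\log(1/\epsilon_n)}\}$.

At such a net point, put $Y=\psi_t(q^{\mathrm T}\xi)-\psi_\nu(\varepsilon)$, which is bounded. Given $x$, the two indicators restrict $\varepsilon$ to intervals whose endpoints differ by $O(\epsilon_n+|q_x^{\mathrm T}x_U|)$. On their intersection, $|Y|$ obeys the same bound. Thus $E(|Y|\mid x)\le C(\epsilon_n+|q_x^{\mathrm T}x_U|)$, and consequently
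$$E|x_jY|^k\le C^kk!\,\epsilon_n\qquad(k\ge2).$$
Bernstein's inequality and a union bound show that $n^{-1}\sum_ix_{ij}Y_i$ is within $C\epsilon_n^{3/2}$ of its mean, uniformly in $j$ and over the net. That mean is $V(t)q_j=\alpha\tau\Delta_j+O(\epsilon_n^2)$. Since $\sqrt{1+R}=1+O(\epsilon_n^2)$ and $L=\alpha n+O(1)$, part (b) follows. ∎

Along a line segment, $\mathcal L$ is a minimum of finitely many quadratics. Except at finitely many points, its derivative in direction $d$ is $-2g^{\mathrm T}d$. Integrating Lemma 2(a) from $\beta^*$ to a $K$-sparse $\beta$ gives
$$\big|\mathcal L(\beta)-\mathcal L(\beta^*)-\tau\|\Delta\|^2\big|\le C\epsilon_n(1+\|\Delta\|)\|\Delta\|.\tag{S.10}$$
From here on, we work on the event of Lemma 2 and take $n$ large.

### S4. Proofs of Theorems 3 and 4

**Proof of Theorem 3(i).** Let $\beta\in\mathbb R^s$ with $|s|=K$. Decompose $\Delta=\Delta_1+\Delta_2$, where $\Delta_1$ is the $\Sigma$-orthogonal projection onto $\mathbb R^s$. We first find a $K$-sparse $\gamma$ such that $d=\gamma-\beta$ satisfies
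$$\|d\|^2-2\tau\langle d,\Delta\rangle\le-c_1R\tag{S.11}$$
for some $c_1>0$ depending only on $\alpha$ and $\delta_0$.

If $\|\Delta_1\|\ge\delta_0\|\Delta\|/2$, take $d=\tau\Delta_1$. Otherwise $\mathcal M\not\subset s$. Lemma 1 and (S.4) then give $e\in\mathbb R^{U\setminus D}$ with $\|\Delta_2-e\|\le w\|\Delta_2\|$; when $w=1$, use $e=0$. The vector $\gamma=\beta^*-(1-\tau)e$ is $K$-sparse, and
$$\|d-\tau\Delta\|=(1-\tau)\|\Delta-e\|\le\{(1-\tau)w+\delta_0/2\}\|\Delta\|\le(\tau-\delta_0/2)\|\Delta\|.$$
This proves (S.11), which also implies $\|d\|\le2\|\Delta\|$.

Since $\Sigma_\beta\preceq\Sigma$, Lemma 2(a) and the optimality of the update give
$$\mathcal L(\beta^+)\le\mathcal L(\beta)+d^{\mathrm T}\hat\Sigma d-2g^{\mathrm T}d\le\mathcal L(\beta)-c_1R/2+C\epsilon_n^2 .$$
Put $E_t=\mathcal L(\beta^{(t)})-\mathcal L(\beta^*)$ and $R_t=\|\beta^{(t)}-\beta^*\|^2$. By (S.10),
$$\tau R_t/2-C\epsilon_n^2\le E_t\le2R_t+C\epsilon_n^2 .$$
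Hence $E_{t+1}\le(1-c_1/4)E_t+C\epsilon_n^2$. Iterating proves the claim. ∎

**Proof of Theorem 3(ii).** Use (S.8), and call its limiting point $\beta^\circ$. Since $R<R^*$, the bound (S.9) is a positive constant that does not depend on $p$. By (S.1), $\Gamma_{\beta^\circ}$ also grows quadratically. So for some $c_2>0$ and all $K$-sparse $\gamma\notin\mathbb R^B$,
$$\Gamma_{\beta^\circ}(\gamma)\ge c_2(1+\|\gamma-\beta^\circ\|^2).$$

Let $\beta\in\mathbb R^B$ satisfy $\|\beta-\beta^\circ\|\le\delta\le1$. By (S.1) and Lemma 2(a), the sample criterion at $\gamma$ differs from $\Gamma_{\beta^\circ}(\gamma)$ by at most $C(\delta+\epsilon_n)(1+\|\gamma-\beta^\circ\|^2)$. For small $\delta$, it is therefore positive at every $K$-sparse $\gamma\notin\mathbb R^B$. It is zero at $\gamma=\beta$, so $\beta^+\in\mathbb R^B$.

The projection of $\beta^*-\beta$ onto $\mathbb R^B$ is $\beta^\circ-\beta$. By (S.1), the minimizer of $\Gamma_\beta$ on $\mathbb R^B$ is $\beta+\theta(\beta^\circ-\beta)$, where
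$$\theta=\tau\Big/\Big\{1-(1-\tau)\frac{\|\beta^\circ-\beta\|^2}{1+\|\beta^*-\beta\|^2}\Big\}\in[\tau,1].$$
By Lemma 2(a) and $\Sigma_\beta\succeq\tau\Sigma$, the sample minimizer is within $C\epsilon_n$ of this point. Thus $\|\beta^+-\beta^\circ\|\le(1-\tau)\delta+C\epsilon_n\le\delta$, and induction completes the proof. ∎

**Proof of Theorem 4.** Let $\gamma$ solve (2.2) with some $c\le2/\tau$, and put $e=\gamma-\beta^*$. Comparing $\gamma$ with the feasible point $\beta^*$ gives
$$e^{\mathrm T}\hat\Sigma e\le2e^{\mathrm T}(cg-\hat\Sigma\Delta).$$
Apply Lemma 2(a), together with $\Sigma_\beta\succeq\lambda\Sigma$ and $\Sigma_\beta\Delta=\lambda\Sigma\Delta$. This yields
$$\|e\|\le2\,|c\tau/\lambda-1|\,\|\Delta\|+C\epsilon_n(1+\|\Delta\|).\tag{S.12}$$
Since $1<\lambda/\tau\le1/\tau$, the smallest power of two that is at least $2\lambda/(3\tau)$ belongs to the grid. For this $c$, we have $|c\tau/\lambda-1|\le1/3$.

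The selected candidate has no larger loss than this one. By (S.10), its error is at most $(1+C\epsilon_n)\|e\|+C\epsilon_n$, which is at most $3\|\Delta\|/4+C\epsilon_n$. Iterating proves the theorem. ∎

### S5. Proof of Theorem 5

Given the errors, the coordinates of $\zeta-\beta^*$ are independent centered normal variables with common variance $\{1+o_P(1)\}/(L\tau)$. Since $\log K=o(\log p)$, normal tail bounds give three facts with probability tending to one.

- (F1) $\max_{j\in\mathcal M}|\zeta_j-\beta_j^*|=o(\ell_n)$.
- (F2) $\max_{j\notin\mathcal M}|\zeta_j|\le\{1+o(1)\}\ell_n$.
- (F3) For fixed $\theta\in(0,1)$, at least $p^{1-\theta^2-o(1)}$ irrelevant indices have $|\zeta_j|\ge\theta\ell_n$. This number exceeds $K$.

Condition C2 gives $\epsilon_n^{3/2}=o(\ell_n)$. By Theorem 3(i) with $\kappa=1$, every limiting point has $\|\Delta\|\le C\epsilon_n$.

Suppose that $\beta\in\mathbb R^s$ has $|s|=K$, $g_s=0$ and $\|\Delta\|\le C\epsilon_n$, as every limiting point does for some $s$. Lemma 2 gives
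$$\beta_k=\zeta_k+o(\ell_n)\quad(k\in s),\qquad g_j=\tau\zeta_j+o(\ell_n)\quad(j\notin s).\tag{S.13}$$
It also gives $d^{\mathrm T}\hat\Sigma d'=d^{\mathrm T}d'+O(\epsilon_n)\|d\|_2\|d'\|_2$ for $2K$-sparse $d,d'$. By (F1) and (S.13), relevant features in $s$ have nonzero coefficients. Let $j_0$ index a weakest relevant feature.

*Part (ii).* At a limiting point, take $k\in s$ and $j\notin s$. Let $d$ have entries $d_k=-\beta_k$ and $d_j=g_j$, and zeros elsewhere. Optimality gives
$$0\le\{1+o(1)\}(\beta_k^2+g_j^2)-2g_j^2,$$
so $|g_j|\le\{1+o(1)\}|\beta_k|$. Since $K>m$, we can choose $k$ irrelevant. If some $j\in\mathcal M$ were outside $s$, then (S.13), (F1) and (F2) would give $\tau b\le1+o(1)$, a contradiction.

*Part (iv).* Let $\gamma$ be the update with $c=1/\tau$, supported on a set $s'$ of size $K$. By (S.12), $\|\gamma-\beta^*\|\le C\epsilon_n$. Minus half the gradient of the criterion at $\gamma$ is
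$$\tilde g=g/\tau-\hat\Sigma(\gamma-\beta).$$
By Lemma 2, $\tilde g=\zeta-\gamma+o(\ell_n)$ in the maximum norm, and $\tilde g_{s'}=0$. The exchange used in (ii) gives $|\tilde g_j|\le\{1+o(1)\}|\gamma_k|$ for $j\notin s'$ and $k\in s'$. Omitting a relevant feature would therefore force $b\le1+o(1)$. Relevant features in $s'$ have nonzero coefficients by (F1).

*Part (i).* A global minimizer $\beta$ is a limiting point. Take $k\in s$ and $j\notin s$, and let $d$ have entries $d_k=-\beta_k$ and $d_j=\zeta_j$. Suppose that $|\beta_k|\le2\ell_n$. By (F1) and (F2), $|\zeta_j|\le|\Delta_j|+2\ell_n$, so the segment from $\beta$ to $\beta+d$ stays within $O(\epsilon_n)$ of $\beta^*$. Integrating Lemma 2(b) along it gives
$$0\le\mathcal L(\beta+d)-\mathcal L(\beta)=\tau(\beta_k^2-\zeta_j^2)+o(\ell_n)(|\beta_k|+|\zeta_j|).$$
Hence $|\zeta_j|\le|\beta_k|+o(\ell_n)$.

If $b>1$, take $k$ irrelevant. Then (F1) and (F2) show that no relevant $j$ lies outside $s$. If $b<1$ and $j_0\in s$, take $k=j_0$. Then (F3) with $\theta\in(b,1)$ supplies an index $j\notin s$ that violates the inequality.

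*Part (iii).* Put $b_1=\max(1,b)$ and fix $\theta\in(\tau b_1,1)$. Consider any $s$ of size $K$ such that
$$j_0\notin s,\qquad\min_{k\in s}|\zeta_k|\ge\theta\ell_n,\qquad\max_{j\notin s}|\zeta_j|\le\{b_1+o(1)\}\ell_n.\tag{S.14}$$
Let $\beta$ minimize $\mathcal L$ over $\mathbb R^s$. It is the least squares fit on its retained set, so $g_s=0$. Lemma 2(a) gives $\|\Delta_s\|_2\le C\epsilon_n(1+\|\Delta\|)$. By (S.14) and (F1), $\|\Delta_{s^c}\|_2\le C\sqrt m\,\ell_n\le C\epsilon_n$. Thus $\|\Delta\|\le C\epsilon_n$, and (S.13) applies. Consequently
$$\|g\|_\infty\le\vartheta\min_{k\in s}|\beta_k|$$
for a fixed $\vartheta\in(\tau b_1/\theta,1)$.

Let $\gamma$ be $K$-sparse and put $d=\gamma-\beta$. Let $S^-$ be the indices of $s$ at which $\gamma$ vanishes, and let $S^+$ be the part of its support outside $s$. Since $|S^+|\le|S^-|$,
$$d^{\mathrm T}\hat\Sigma d-2g^{\mathrm T}d\ge\vartheta\|d\|_2^2-2g^{\mathrm T}d\ge\vartheta\sum_{k\in S^-}\beta_k^2-\vartheta^{-1}\sum_{j\in S^+}g_j^2\ge0 .$$
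So $\beta$ is a limiting point. Its support is exactly $s$, and it omits $j_0$.

By (F1)–(F3), the indices of the $K$ largest $|\zeta_j|$ with $j\ne j_0$ satisfy (S.14). This proves existence. If $b>1$, condition (S.14) also holds for the union of $\mathcal M\setminus\{j_0\}$ with any $K-m+1$ of the indices in (F3). There are at least $p^{(K-m+1)\{1-\theta^2-o(1)\}}$ such sets. Taking $\theta$ close to $\tau b$ gives the stated count. ∎

## References

Axiotis, K. and M. Sviridenko (2021). Sparse convex optimization via adaptively regularized hard thresholding. *Journal of Machine Learning Research 22*.

Bhatia, K., P. Jain, and P. Kar (2015). Robust regression via hard thresholding. *Advances in Neural Information Processing Systems 28*.

Fan, J. and J. Lv (2008). Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society: Series B 70*, 849–911.

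Insolia, L., A. Kenney, F. Chiaromonte, and G. Felici (2022). Simultaneous feature selection and outlier detection with optimality guarantees. *Biometrics 78*. arXiv:2007.06114.

Jain, P., A. Tewari, and P. Kar (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *Advances in Neural Information Processing Systems 27*.

Johansen, S. and B. Nielsen (2013). Outlier detection in regression using an iterated one-step approximation to the Huber-skip estimator. *Econometrics 1*, 53–70.

Lederman, R. R., D. Silva-Sánchez, Z. Chen, G. Mordant, A. Balanov, and T. Bendory (2026). The catastrophic failure of the k-means algorithm in high dimensions, and how Hartigan's algorithm avoids it. arXiv:2602.09936.

Liu, H. and R. F. Barber (2020). Between hard and soft thresholding: optimal iterative thresholding algorithms. *Information and Inference 9*, 899–933.

Oymak, S., B. Recht, and M. Soltanolkotabi (2018). Sharp time–data tradeoffs for linear inverse problems. *IEEE Transactions on Information Theory 64*, 4129–4158.

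Rousseeuw, P. J. and K. Van Driessen (2006). Computing LTS regression for large data sets. *Data Mining and Knowledge Discovery 12*, 29–45.

Salakhutdinov, R. and S. Roweis (2003). Adaptive overrelaxed bound optimization methods. *International Conference on Machine Learning*.

Shen, Y. and S. Sanghavi (2019). Learning with bad training data via iterative trimmed loss minimization. *International Conference on Machine Learning*.

Thompson, R. (2022). Robust subset selection. *Computational Statistics & Data Analysis 169*. arXiv:2005.08217.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, L., P. Lai, C. Xu, and X. Li (in press). Hybrid denoising-screening for high-dimensional contaminated data. *Statistica Sinica*. DOI 10.5705/ss.202024.0248.
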